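# UA-SA: Optimal Aggregation for Federated Reasoning with Any Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In training-free federated reasoning, a server improves its answers by exchanging predictions with clients that hold private demonstrations. Wang et al. (2026) bound the error of their protocol, FERA, when the clients are linear self-attention models. Their bound does not decrease with the number of clients or rounds, and it contains a term set by the number of server queries. We keep the clients' prediction steps and determine what the best server can achieve. A simple server removes the query term and gains from every client. Our main result characterizes the optimal error after each round for a Gaussian task vector in high dimension. It holds uniformly over the number of clients, the local sample size and the noise levels. The error is given by an implicit scalar recursion, is attained by *Uncertainty-Aware Sketch Aggregation* (UA-SA), and cannot be improved by any server. With few clients, the recursion reduces to the state evolution of approximate message passing. With many clients, it can be smaller by an arbitrarily large factor.

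## 1 Introduction

Federated reasoning lets a server benefit from private demonstrations without training a model. In FERA (Wang et al., 2026), the server broadcasts answers to its $M$ queries. Each of $L$ clients relabels its $N$ demonstrations in context and answers the queries again, and the server combines the replies. For linear regression in dimension $d$, with noise levels $\sigma_i$ and aggregation weights $w_i$, the main theorem of that paper bounds the error by

$$
O\left(\sqrt{\frac{d\log(L/\delta)}{\min\{M,N\}}}+\sqrt{\frac{d\log(L/\delta)}{N}}\;\lambda_{\min}^{-1/2}(\Lambda)\sum_{i=1}^L w_i\sigma_i\right), \tag{1}
$$

where $\Lambda$ is the query covariance and $\delta$ is the failure probability. The proof needs $\min\{M,N\}\gtrsim d\log(L/\delta)$ and long pretraining prompts.

Bound (1) stays positive without noise, and it shows no benefit from further clients or further rounds. No lower bound accompanies it. We therefore ask:

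> What is the smallest error that a server can reach in $K$ rounds with these clients, and which aggregation rule reaches it?

Our contributions are as follows.

- We show that the server can extract a least-squares gradient from each reply. This gives a finite-sample improvement of (1) for every fixed task vector and every pretraining length (Theorem 4.2).
- We propose **UA-SA**, which stores a low-rank sketch of each client's data and combines the sketches in one linear solve per round.
- We prove matching upper and lower bounds for UA-SA and for arbitrary servers (Theorem 4.3). The two bounds are the same recursion, with its dimension parameter multiplied by $1+\epsilon$ and $1-\epsilon$. They place no restriction on $N$, $L$ or the positive noise levels.

## 2 Related Work

The client model is due to Zhang et al. (2024). Fed-ICL (Wang et al., 2025) introduced the relabeling protocol and proved convergence to a data-dependent fixed point. FERA added weights and bound (1). Geometric convergence to statistical accuracy, as in Theorem 4.2, is familiar when gradients are exchanged directly (Shamir et al., 2014). The closest results to Theorem 4.3 are those of Celentano et al. (2020) and Montanari and Wu (2022). They prove that Bayes approximate message passing (AMP) is optimal among first-order methods with a fixed number of matrix–vector products, when sample size and dimension are proportional. AMP also has distributed implementations (Zhu et al., 2016) and finite-sample analyses (Li and Wei, 2024). Our server receives $KL$ vectors, possibly far more than the dimension, and the AMP error is then no longer a lower bound. Our proofs use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), the adaptive decomposition of Wishart matrices (Braverman et al., 2020), Gaussian scale mixtures (Andrews and Mallows, 1974), and the leave-one-out argument for the Marchenko–Pastur equation (Silverstein and Bai, 1995). The sketches are Nyström approximations (Williams and Seeger, 2001).

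## 3 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, $\|x\|_\Lambda=|\Lambda^{1/2}x|$, $\|A\|$ for the operator norm, and $A^+$ for the pseudoinverse.

**Client-side data.** Client $i\in[L]$ holds $N$ pairs $(q_n^i,a_n^i)$. Here $q_n^i\sim\mathcal N(0,\Lambda)$ with $\Lambda\succ0$, and $a_n^i=\theta^\top q_n^i+\varepsilon_n^i$ with $\varepsilon_n^i\sim\mathcal N(0,\sigma_i^2)$. All queries and noises are independent. Given a context $(x_j,y_j)_{j\le J}$ and a query $q$, the pretrained linear self-attention model predicts

$$
q^\top\Gamma^{-1}\frac1J\sum_{j}x_jy_j,\qquad \Gamma=\Big(1+\frac1T\Big)\Lambda+\frac{\operatorname{tr}\Lambda}{T}I,
$$

where $T\le\infty$ is the pretraining length.

**Server-side data.** The server's queries are independent $\mathcal N(0,\Lambda)$ rows of a matrix $Q\in\mathbb R^{M\times d}$. We condition on $Q$, which almost surely has rank $p=\min\{M,d\}$. The server knows the pretraining matrices $\Gamma$ and $\Lambda$.

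**Protocol.** In each round the server broadcasts one answer vector $\mathbf a\in\mathbb R^M$. As in the analysis of FERA, the first broadcast is zero, and client $i$ computes relabels and a reply:

$$
\hat a_n^i=\frac{(q_n^i)^\top\Gamma^{-1}Q^\top\mathbf a}{M},\qquad
\operatorname{Rep}_i(\mathbf a)=Q\Gamma^{-1}\frac1{2N}\sum_n q_n^i(a_n^i+\hat a_n^i). \tag{2}
$$

FERA's clients also send an uncertainty score, which its linear model leaves unspecified. We take this score to be $\frac1N\sum_n(a_n^i-\hat a_n^i)^2$.

A *server* is any measurable, possibly randomized, rule that chooses the later broadcasts and a final estimate from the replies and scores received so far.

## 4 Uncertainty-Aware Sketch Aggregation

### 4.1 What the Replies Reveal

Let the columns of $O\in\mathbb R^{d\times p}$ be an orthonormal basis of the row space of $Q\Gamma^{-1}\Lambda^{1/2}$. Define

$$
\Phi=Q\Gamma^{-1}\Lambda^{1/2}O,\quad \beta=O^\top\Lambda^{1/2}\theta,\quad \theta_{\rm vis}=\Lambda^{-1/2}O\beta,\quad \tau_i^2=\sigma_i^2+\|\theta-\theta_{\rm vis}\|_\Lambda^2 .
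$$

If $M\ge d$, which includes the whole range of (1), then $p=d$, $\theta_{\rm vis}=\theta$ and $\tau_i=\sigma_i$. If $M<d$, then $\theta_{\rm vis}$ is the part of $\theta$ visible through the queries. It gives the correct answers, $Q\theta_{\rm vis}=Q\theta$, whenever $\Gamma$ is proportional to $\Lambda$.

Let $X_i\in\mathbb R^{N\times p}$ have rows $(O^\top\Lambda^{-1/2}q_n^i)^\top$, and let $y_i=(a_n^i)_n$.

**Lemma 4.1.** *The $X_i$ are independent standard Gaussian matrices, and $y_i=X_i\beta+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,\tau_i^2I)$. Moreover,*

$$
\operatorname{Rep}_i(\mathbf a)=\tfrac12\Phi\,G_i(-\Phi^\top\mathbf a/M),\qquad G_i(u):=\tfrac1NX_i^\top(y_i-X_iu).
$$

Since $\Phi$ has full column rank, the broadcast $\mathbf a=-M(\Phi^+)^\top u$ yields $G_i(u)=2\Phi^+\operatorname{Rep}_i(\mathbf a)$. Round $k$ thus amounts to choosing a *probe* $u_k\in\mathbb R^p$, with $u_1=0$, and receiving every $G_i(u_k)$. We convert an estimate $\beta_k$ to $\theta_k=\Lambda^{-1/2}O\beta_k$, so that $\|\theta_k-\theta_{\rm vis}\|_\Lambda=|\beta_k-\beta|$.

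Let $E_k=\operatorname{span}(u_2,\dots,u_k)$, with $E_1=\{0\}$, and let $P_k$ project onto $E_k^\perp$. A later probe in the span of earlier ones is redundant, so for $K<p$ we may assume $\dim E_k=k-1$. Take an orthonormal basis $e_2,\dots,e_k$ of $E_k$ and set

$$
V_{ik}=[\,y_i,\;X_ie_2,\;\dots,\;X_ie_k\,].
$$

The replies and scores of the first $k$ rounds carry exactly the information in $X_i^\top V_{ik}$ and $V_{ik}^\top V_{ik}$. Let $\Pi_{ik}$ project onto the column space of $V_{ik}$, which almost surely has dimension $n_k=\min\{k,N\}$. The server can compute the sketch

$$
X_i^\top\Pi_{ik}X_i=(X_i^\top V_{ik})(V_{ik}^\top V_{ik})^+(V_{ik}^\top X_i).
$$

### 4.2 The Aggregation Rule

Fix a signal level $R>0$ and suppose that all $\tau_i>0$. For $\mu>0$, define $v_k=v_k(\mu)$ by $v_0=\mu R^2/p$ and

$$
\boxed{\;\frac{\mu}{v_k}=\frac{p}{R^2}+\sum_{i=1}^L\left[\frac{N-n_k}{\tau_i^2+v_{k-1}}+\frac{n_k}{\tau_i^2+v_k}\right].\;} \tag{3}
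$$

After multiplication by $v_k$, the right side increases from $0$ to $\infty$ in $v_k$, so there is a unique positive solution. Evaluating it at $v_k=v_{k-1}$ shows by induction that $v_k\le v_{k-1}$. Put

$$
B_k=\frac p{R^2}I+\sum_i\frac{X_i^\top\Pi_{ik}X_i}{\tau_i^2},\qquad b=\sum_i\frac{X_i^\top y_i}{\tau_i^2},\qquad \lambda_k(x)=\sum_i\frac{N-n_k}{\tau_i^2+x}.
$$

**Algorithm 1 (UA-SA).** The inputs are $R$, the $\tau_i$ and $\epsilon\in(0,1)$. Write $v_k=v_k((1+\epsilon)p)$ and set $u_1=0$. For $k=1,\dots,K$:

1. **Sketching.** Broadcast the probe $u_k$ and form $B_k$.
2. **Uncertainty estimation.** If $k\ge N$, set $\hat\lambda_k=0$. Otherwise let $Y_i=\log\det(V_{ik}^\top V_{ik})-\sum_{j\le k}\mathbb E\log\chi^2_{N-j+1}$. Set $\hat\lambda_k=\lambda_k(\hat x)$, where $\hat x$ minimizes
$$
\Big|\sum_i\frac{\log(\tau_i^2+x)-Y_i}{\tau_i^2+v_{k-1}}\Big|\quad\text{over }x\in[v_{k-1}/\log p,\;v_{k-1}].
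$$
3. **Synthesis.** Set $\beta_k=(B_k+\hat\lambda_kP_k)^{-1}b$.
4. **Next probe.** Set $u_{k+1}=\beta_k+\zeta_k$, with a fresh $\zeta_k\sim\mathcal N(0,\frac{\epsilon v_k}{4p}I)$.

### 4.3 Theoretical Analysis

We first improve (1) in its own setting, with a fixed $\theta$ and arbitrary fixed weights. This result uses neither the scores nor the noise levels.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $w$ be a probability vector, $D=p+\log(1/\delta)$ and $N\ge4C^2D$. Set $\beta_0=0$ and $\beta_k=\beta_{k-1}+\sum_iw_iG_i(\beta_{k-1})$. For every $\theta$, with probability at least $1-\delta$, for all $k$,*

$$
\|\theta_k-\theta_{\rm vis}\|_\Lambda\le\Big(C|w|\sqrt{D/N}\Big)^k\|\theta\|_\Lambda+C\sqrt{\frac DN\sum_iw_i^2\tau_i^2}.
$$

For $M\ge d$, multiply by $\lambda_{\min}^{-1/2}(\Lambda)$ to compare with (1). The first term of (1) is replaced by one that decays geometrically. The factor $d\log(L/\delta)$ becomes $d+\log(1/\delta)$. The sum $\sum_iw_i\sigma_i$ becomes $(\sum_iw_i^2\sigma_i^2)^{1/2}$, which gains a factor $\sqrt L$ for identical clients with uniform weights.

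Changing the server is necessary for this. With $\Gamma=\Lambda=I$ and $N\to\infty$, FERA iterates $\theta_{k+1}=\frac12(\theta+S\theta_k)$, where $S=Q^\top Q/M$. If $\|S\|<2$, its limit satisfies $(2I-S)(\theta_\infty-\theta)=(S-I)\theta$. The right side has mean square $(d+1)|\theta|^2/M$, so the query term in (1) reflects a real error of FERA.

Our main result identifies the optimal error. Here $\beta\sim\mathcal N(0,R^2I/p)$ and the $\tau_i$ are fixed and known. For $M\ge d$, this means $\Lambda^{1/2}\theta\sim\mathcal N(0,R^2I/d)$.

**Theorem 4.3.** *For every $K\ge1$ and $\epsilon,\delta\in(0,1)$ there is $p_0(K,\epsilon,\delta)$ such that the following holds for all $p\ge p_0$, all $N,L\ge1$ and all $R,\tau_1,\dots,\tau_L>0$.*

- *(i) With probability at least $1-\delta$, UA-SA satisfies*
$$\|\theta_K-\theta_{\rm vis}\|_\Lambda^2\le v_K\big((1+\epsilon)p\big).$$
- *(ii) For every $K$-round server, with probability at least $1-\delta$, its estimate $\hat\theta$ satisfies*
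$$\|\hat\theta-\theta_{\rm vis}\|_\Lambda^2\ge v_K\big((1-\epsilon)p\big).$$

Theorem 4.3 has three consequences.

**Exact constants.** Let $\omega_i=v_k/(\tau_i^2+v_k)$, and multiply (3) by $v_k$. The logarithmic derivative of the right side in $v_k$ is $1-n_k\sum_i\omega_i^2/\mu$, and that in $v_{k-1}$ lies in $[-1,0]$. Also $n_k\sum_i\omega_i\le\mu$. For small $\epsilon$, the first derivative is therefore bounded away from zero if $KL\le(1-c)p$ or if $\min_i\tau_i\ge cR$, for a fixed $c>0$. In either case the two bounds differ by a factor $1+O(\epsilon)$. The optimal squared error is then $(1+o(1))v_K(p)$, however small this quantity is.

**Many clients beat message passing.** Replacing $v_k$ by $v_{k-1}$ in the last denominator of (3) gives the state evolution of Bayes AMP. After multiplication by $v_k$, this changes the right side by at most $KL$, which is negligible when $KL=o(p)$. For larger $L$, take $\tau_i=\tau$.

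- If $n_KL\ge(1+2\epsilon)p$, the upper bound is at most $(1+\epsilon)\tau^2/\epsilon$. It vanishes as $\tau\to0$, while the state evolution stays positive.
- If $n_KL\le(1-2\epsilon)p$, the lower bound obeys $\epsilon p/v_k\le p/R^2+NL/v_{k-1}$. It stays positive as $\tau\to0$.

Thus $\min\{K,N\}L=p$ is a sharp threshold for recovery at small noise.

**The value of a round.** In (3), each round moves one sample per client from effective variance $\tau_i^2+v_{k-1}$ to the smaller variance $\tau_i^2+v_k$. After $N$ rounds $\Pi_{ik}=I$, and UA-SA returns the posterior mean given the pooled data $(X_i,y_i)_{i\le L}$.

## 5 Conclusion

We determined the optimal error of federated reasoning with FERA's linear attention clients, and gave a server that attains it for any number of clients. The characterization assumes a Gaussian task vector, known noise levels and a number of rounds that is fixed as the dimension grows. Theorem 4.2 needs none of these assumptions. Both results concern the linear model, and we make no claim about language-level aggregation. Servers that send different probes to different clients remain to be studied.

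## A Proofs for Section 4

### A.1 Preliminaries for the Theoretical Analysis

To prove Theorem 4.3, it suffices to fix $K$ and $\epsilon$ and consider an arbitrary sequence of parameters and servers with $p\to\infty$. The terms "whp" (with probability tending to one), $O_P$ and $o_P$ refer to this sequence. Outside Section A.2, the positive constants $c,C$ may depend on $K$ and $\epsilon$, and on nothing else.

We use the following standard facts.

**(F1) Gaussian conditioning.** Reveal products $Xe$ and $X^\top h$ of independent standard Gaussian matrices one at a time. Each vector may depend on earlier products and on independent information. Given everything revealed, the block of each matrix between the orthogonal complements of its $h$'s and its $e$'s is standard Gaussian, and these blocks are independent.

**(F2) Laurent and Massart (2000).** For independent standard normals $Z_j$ and $\alpha_j\ge0$, we have $|\sum_j\alpha_j(Z_j^2-1)|\le2|\alpha|\sqrt t+2t\max_j\alpha_j$ with probability at least $1-2e^{-t}$.

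**(F3) Davidson and Szarek (2001).** For a standard Gaussian $m\times p$ matrix $G$, with probability at least $1-2e^{-t^2/2}$, every unit vector $x$ satisfies $\big||Gx|-\sqrt m\big|\le\sqrt p+t$.

**(F4) Anderson (1955).** Let $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$. The norm of a Gaussian vector with any mean and covariance $\succeq\Sigma$ stochastically dominates $|Z|$. Also, $|Z|^2$ has mean $\operatorname{tr}\Sigma$ and variance at most $2p\|\Sigma\|^2$.

**(F5) Low-rank changes.** Suppose $A,A'\succeq\gamma I$ and their quadratic forms agree on a subspace of codimension $k$. Then $|\operatorname{tr}A^{-1}-\operatorname{tr}A'^{-1}|\le2k/\gamma$, because $A^{-1}-A'^{-1}$ has rank at most $2k$ and norm at most $1/\gamma$.

Write $s_k=|P_k\beta|$ and $F_k=E_k+\mathbb R\beta$. Let $\mathcal T_k$ be the $\sigma$-field generated by the server's randomness and by all $V_{ij}$ and $X_i^\top V_{ij}$ with $j\le k$. It contains everything the server knows after round $k$.

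The central observation is that one auxiliary scalar makes the posterior exactly Gaussian.

**Lemma A.1.** *Let $W_1,\dots,W_L$ be fresh independent $\chi^2_{N-n_k}$ variables, and put $\lambda^*=\sum_iW_i/(\tau_i^2+s_k^2)$. For every server,*

$$
\beta\mid(\mathcal T_k,\lambda^*)\ \sim\ \mathcal N(\Sigma^*b,\Sigma^*),\qquad\Sigma^*=(B_k+\lambda^*P_k)^{-1}.
$$

*Proof.* Let $\mathbb P_0$ be the law of the data when $\beta=0$, under which $y_i$ is independent of $X_i$. The likelihood ratio of the full data is

$$
\prod_i\exp\Big(\frac{|y_i|^2-|y_i-X_i\beta|^2}{2\tau_i^2}\Big).
$$

The likelihood ratio of $\mathcal T_k$ is its conditional expectation under $\mathbb P_0$. The vector $\Pi_{ik}(y_i-X_i\beta)$ is $\mathcal T_k$-measurable. Since $\Pi_{ik}$ fixes $y_i$ and $X_iE_k$,

$$
(I-\Pi_{ik})(y_i-X_i\beta)=-(I-\Pi_{ik})X_iP_k\beta .
$$

By (F1), under $\mathbb P_0$ the squared norms of these vectors are conditionally independent and distributed as $s_k^2\chi_r^2$, where $r=N-n_k$. Integrating them out gives the factors $(1+s_k^2/\tau_i^2)^{-r/2}$. The posterior density given $\mathcal T_k$ is therefore proportional to

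$$
\exp\big(-\tfrac12\beta^\top B_k\beta+b^\top\beta\big)\prod_i(\tau_i^2+s_k^2)^{-r/2}.
$$

If $r=0$, this proves the claim. Otherwise let $\lambda_i^*=W_i/(\tau_i^2+s_k^2)$. Its conditional density depends on $\beta$ through the factor $(\tau_i^2+s_k^2)^{r/2}e^{-\lambda_i^*s_k^2/2}$. Conditioning on all the $\lambda_i^*$ thus replaces the product above by $e^{-\lambda^*|P_k\beta|^2/2}$. This depends only on their sum. ∎

Next we describe the sketches. Let $\tilde X_i=[X_i,\ \xi_i/\tau_i]$, a standard Gaussian $N\times(p+1)$ matrix. Let $\tilde e_{i1},\tilde e_{i2},\dots$ be the Gram–Schmidt vectors of $(\beta,\tau_i),(u_2,0),(u_3,0),\dots$. Let $\tilde P_{ij}$ project onto the span of the first $j$ of them.

**Lemma A.2.** *There are variables $\chi_{ij}\sim\chi_{N-j+1}$ and $\tilde g_{ij}\sim\mathcal N(0,I_{p+1})$, for $j\le n_K$, with the following properties. Those with index $j$ are mutually independent, and are independent of $\beta$, $u_j$ and the earlier rounds. Let $z_{ij}$ and $g_{ij}$ be the first $p$ coordinates of*

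$$
\chi_{ij}\tilde e_{ij}+(I-\tilde P_{ij})\tilde g_{ij}\qquad\text{and}\qquad\tilde g_{ij},
$$

*respectively. Then $z_{ij}-g_{ij}\in F_j$ and $X_i^\top\Pi_{ik}X_i=\sum_{j\le n_k}z_{ij}z_{ij}^\top$. For $k\le N$,*

$$
\det(V_{ik}^\top V_{ik})=(\tau_i^2+s_k^2)\prod_{j\le k}\chi_{ij}^2. \tag{4}
$$

*Proof.* Condition on $\beta$ and the server's randomness. The range of $\Pi_{ij}$ is the image under $\tilde X_i$ of the range of $\tilde P_{ij}$. Put $\Pi_{i0}=0$. In round $j$, reveal $\tilde X_i\tilde e_{ij}$ and write

$$
(I-\Pi_{i,j-1})\tilde X_i\tilde e_{ij}=\chi_{ij}h_{ij},\qquad |h_{ij}|=1.
$$

Then reveal $\tilde X_i^\top h_{ij}$. These products determine the replies and scores, so (F1) applies and gives the law of $\chi_{ij}$.

The vector $\tilde X_i^\top h_{ij}$ has component $0$ along $\tilde e_{il}$ for $l<j$, and component $\chi_{ij}$ along $\tilde e_{ij}$. By (F1), its remaining part is a fresh standard Gaussian. Complete that part to $\tilde g_{ij}$ with independent Gaussian coordinates. Then $z_{ij}=X_i^\top h_{ij}$, which gives the formula for the sketch.

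The first $p$ coordinates of any vector in the range of $\tilde P_{ij}$ lie in $F_j$, so $z_{ij}-g_{ij}\in F_j$. Finally, the Gram determinant of $(\beta,\tau_i),(e_2,0),\dots,(e_k,0)$ is $\tau_i^2+s_k^2$. In the bases $(\tilde e_{ij})_j$ and $(h_{ij})_j$, the map $\tilde X_i$ is triangular with diagonal $(\chi_{ij})_j$. This proves (4). ∎

We also need a form of the Marchenko–Pastur equation that is uniform in the noise levels.

**Lemma A.3.** *Let $g_j$ be finitely many independent $\mathcal N(0,I_p)$ vectors. Let $t_j,a,v>0$ be deterministic, with $av/\sqrt p\to\infty$. Put*

$$
\Sigma=\Big(aI+\sum_jt_j^{-2}g_jg_j^\top\Big)^{-1},\qquad\phi(x)=ax+\sum_j\frac x{t_j^2+x}.
$$

*If $\phi(v)\ge\kappa p$ for a fixed $\kappa>1$, then $\operatorname{tr}\Sigma\le(1/\kappa+o_P(1))v$. If $\phi(v)\le\kappa p$ for a fixed $\kappa<1$, then $\operatorname{tr}\Sigma\ge(1/\kappa-o_P(1))v$.*

*Proof.* Let $m=\mathbb E\operatorname{tr}\Sigma$. By (F5), resampling one coordinate of all the $g_j$ changes $\operatorname{tr}\Sigma$ by at most $2/a$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}\Sigma)\le2p/a^2=o(v^2)$, so it suffices to bound $m$.

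Let $\Sigma_{(j)}$ omit the $j$th term, and put $\rho_j=g_j^\top\Sigma_{(j)}g_j$. By (F4), (F5) and the variance bound,

$$
\mathbb E|\rho_j-m|\le\Delta:=C\sqrt p/a=o(v).
$$

The Sherman–Morrison formula, applied to $p=\operatorname{tr}(\Sigma\Sigma^{-1})$, gives

$$
p=am+\sum_j\mathbb E\frac{\rho_j}{t_j^2+\rho_j}.
$$

Each function $\psi(\rho)=\rho/(t^2+\rho)$ satisfies $\min\{1,\rho/x\}\le\psi(\rho)/\psi(x)\le\max\{1,\rho/x\}$. Hence

$$
m\ge x\ \Rightarrow\ p\ge(1-\Delta/x)\phi(x),\qquad m\le x\ \Rightarrow\ p\le(1+\Delta/x)\phi(x).
$$

Take $x=v/\kappa'$, with $\kappa'$ strictly between $1$ and $\kappa$. If $\kappa>1$, concavity gives $\phi(x)\ge\kappa p/\kappa'$, which forces $m<x$ for large $p$. If $\kappa<1$, it gives $\phi(x)\le\kappa p/\kappa'$, which forces $m>x$. Let $\kappa'\to\kappa$. ∎

### A.2 Proof of Lemma 4.1 and Theorem 4.2

The vector $\Lambda^{-1/2}q_n^i$ is standard Gaussian. Its components in the range of $O$ and in the orthogonal complement are independent. The second component adds variance $\|\theta-\theta_{\rm vis}\|_\Lambda^2$ to the label noise.

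With $x_n^i=O^\top\Lambda^{-1/2}q_n^i$, we have $Q\Gamma^{-1}q_n^i=\Phi x_n^i$. So (2) reads

$$
\operatorname{Rep}_i(\mathbf a)=\frac1{2N}\Phi X_i^\top\big(y_i+X_i\Phi^\top\mathbf a/M\big),
$$

which proves Lemma 4.1.

For Theorem 4.2, put $S_w=\frac1N\sum_iw_iX_i^\top X_i$ and $\eta=\frac1N\sum_iw_iX_i^\top\xi_i$. Then

$$
\beta_k-\beta=(I-S_w)(\beta_{k-1}-\beta)+\eta.
$$

Apply (F2) to $x^\top S_wx$ for each $x$ in a $1/4$-net of the unit sphere with at most $9^p$ points. Since $D\le N$, with probability at least $1-\delta/2$,

$$
\|I-S_w\|\le C|w|\sqrt{D/N}\le\tfrac12.
$$

Given the noise, $\eta$ is Gaussian with covariance $N^{-2}\sum_iw_i^2|\xi_i|^2I$. Two further applications of (F2) give $2|\eta|\le C(DN^{-1}\sum_iw_i^2\tau_i^2)^{1/2}$ with probability at least $1-\delta/2$. Unrolling the recursion and using $|\beta|\le\|\theta\|_\Lambda$ completes the proof. ∎

### A.3 Proof of Theorem 4.3(ii)

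Let $\mu=(1-\epsilon)p$. Whp $s_1^2=|\beta|^2\ge v_0$. Suppose that $s_k^2\ge v_{k-1}$ whp. We claim that every $\mathcal T_k$-measurable affine subspace $\mathcal A$ of dimension at most $K$ satisfies

$$
\operatorname{dist}(\beta,\mathcal A)^2\ge v_k\quad\text{whp}. \tag{5}
$$

Taking $\mathcal A=E_{k+1}$ continues the induction. Taking $k=K$ and $\mathcal A=\{O^\top\Lambda^{1/2}\hat\theta\}$ proves (ii).

Write $v=v_k$ and $\bar\lambda=\lambda_k(v_{k-1})$. By (3), $\bar\lambda\le p/v$. Whp $\lambda^*\le\sum_iW_i/(\tau_i^2+v_{k-1})$. This sum has mean $\bar\lambda$ and variance at most $2\bar\lambda/v_{k-1}\le2p/v^2$. Hence $\lambda^*\le\bar\lambda+\epsilon p/(2v)$ whp. On this event,

$$
\Sigma^*\succeq\Sigma':=\Big(aI+\sum_i\sum_{j\le n_k}\tau_i^{-2}z_{ij}z_{ij}^\top\Big)^{-1},\qquad a=\frac p{R^2}+\bar\lambda+\frac{\epsilon p}{2v}.
$$

Replacing each $z_{ij}$ by $g_{ij}$ leaves the quadratic form of $\Sigma'^{-1}$ unchanged on $F_k^\perp$. By (F5), it changes $\operatorname{tr}\Sigma'$ by at most $2k/a=o(v)$. For the resulting matrix, (3) gives $\phi(v)=(1-\epsilon/2)p$. Lemma A.3 yields

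$$
\operatorname{tr}\Sigma'\ge\Big(\frac1{1-\epsilon/2}-o_P(1)\Big)v.
$$

Now condition on $(\mathcal T_k,\lambda^*)$ and project orthogonally to the direction of $\mathcal A$. By Lemma A.1 and (F4), $\operatorname{dist}(\beta,\mathcal A)^2$ stochastically dominates a variable with mean at least $\operatorname{tr}\Sigma'-K/a$ and variance at most $2p/a^2=o(v^2)$. Chebyshev's inequality gives (5). ∎

### A.4 Proof of Theorem 4.3(i)

Let $\mu=(1+\epsilon)p$. We show by induction that there are constants $c_k>0$ such that

$$
c_kv_{k-1}\le s_k^2\le v_{k-1}\quad\text{whp}. \tag{6}
$$

This holds for $k=1$, because $|\beta|^2=(1+o_P(1))R^2$. Assume (6) for some $k$, and abbreviate

$$
v=v_k,\quad\bar v=v_{k-1},\quad r=N-n_k,\quad P=P_k,\quad\bar\lambda=\lambda_k(\bar v),\quad\bar B=B_k+\bar\lambda P.
$$

Recall that $v\le\bar v$ and $\bar\lambda\le\mu/v$.

**Bound $\hat\lambda_k-\lambda^*$.** We show that

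$$
\hat\lambda_k\ge\bar\lambda,\qquad|\hat\lambda_k-\lambda^*|=O_P\Big(\log p\,\sqrt{p/(v\bar v)}\Big). \tag{7}
$$

All three scalars vanish if $r=0$, so let $r\ge1$. The first claim holds because $\hat x\le\bar v$.

Put $\pi_i=1/(\tau_i^2+\bar v)$, so that $r\sum_i\pi_i^2\le\bar\lambda/\bar v\le\mu/(v\bar v)$. By (4), the variables $Y_i-\log(\tau_i^2+s_k^2)$ are independent and centered. Their variances are at most $C/r$, since $\operatorname{Var}(\log\chi_m^2)\le C/m$.

Let $\Psi(x)=\sum_i\pi_i\log(\tau_i^2+x)$. By (6), $s_k^2$ lies in the search interval whp. The definition of $\hat x$ then gives

$$
|\Psi(\hat x)-\Psi(s_k^2)|=O_P\Big(\sqrt{\textstyle\sum_i\pi_i^2/r}\Big).
$$

On the search interval, $|\lambda_k'(x)|\le r\log p\;\Psi'(x)$. Hence $|\hat\lambda_k-\lambda_k(s_k^2)|=O_P\big(\log p\,(r\sum_i\pi_i^2)^{1/2}\big)$.

Given $s_k$, the variable $\lambda^*$ has mean $\lambda_k(s_k^2)$. On the event in (6), its variance is at most $Cr\sum_i\pi_i^2$. This proves (7).

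**Bound $\lambda_{\min}(\bar B)$.** We show that

$$
\lambda_{\min}(\bar B)\ge\frac{cp}{v\log p}\quad\text{whp}. \tag{8}
$$

Order the clients by increasing $\tau_i$. Put

$$
\omega_i=\frac v{\tau_i^2+v},\qquad\Omega=\sum_i\omega_i,\qquad\alpha=\frac{vp}{R^2},\qquad\ell=v\bar\lambda.
$$

Then $\ell\le r\Omega$, and (3) reads $\alpha+\ell+n_k\Omega=(1+\epsilon)p$. Define the seminorms

$$
\|x\|_X^2=\sum_i\omega_i|X_ix|^2,\qquad\|x\|_Z^2=\sum_i\omega_i|\Pi_{ik}X_ix|^2.
$$

Every unit vector $x$ satisfies

$$
v\,x^\top\bar Bx\ge\alpha+\ell|Px|^2+\|x\|_Z^2. \tag{9}
$$

Apply (F3) with $t$ a small multiple of $\sqrt{m+p}$. A standard $p\times p$ Wishart matrix with $m$ degrees of freedom then has its spectrum in

$$
\big[\,c\,(m-(1+\epsilon/4)p),\ \ 9(m+p)\,\big], \tag{10}
$$

and the failure probabilities sum to $o(1)$ over all $m$. For nonincreasing weights $\omega_i\in[0,1]$ and any matrices $A_i$,

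$$
\sum_i\omega_iA_i=\int_0^1\sum_{i:\,\omega_i>t}A_i\,dt.
$$

So spectral bounds that hold for all partial sums $\sum_{i\le n}A_i$, and are affine in $n$, transfer to the weighted sum with $n$ replaced by $\sum_i\omega_i$. We call this step *averaging*.

If $\alpha\ge\epsilon p/4$, then (9) gives (8). Otherwise $N\Omega\ge(1+3\epsilon/4)p$, and averaging (10) gives, whp,

$$
cN\Omega|x|^2\le\|x\|_X^2\le CN\Omega|x|^2\quad\text{for all }x.
$$

If $k\ge N$, the two seminorms coincide and (8) follows. In general $\|\cdot\|_Z\le\|\cdot\|_X$, with equality on $E_k$. For a small constant $c'$, every unit vector with $|Px|\le c'$ therefore satisfies

$$
\|x\|_Z\ge\|x-Px\|_X-\|Px\|_X\ge c\sqrt p.
$$

Together with (9), this proves (8) when $\ell\ge p/\log p$.

In the remaining case, $k<N$, $\ell<p/\log p$, and $k\Omega\ge(1+\epsilon/2)p$ for large $p$. We compare the sketch with a noiseless version. Let $f_1,\dots,f_k$ be the Gram–Schmidt vectors of $\beta,u_2,\dots,u_k$. These exist almost surely because of the perturbations $\zeta_j$. Let $P_{F_j}$ project onto $F_j$, with $F_0=\{0\}$, and put

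$$
z_{ij}^0=\chi_{ij}f_j+(I-P_{F_j})g_{ij}.
$$

*Claim. For each $n\ge2$, the matrix $\sum_{i\le n}\sum_{j\le k}z_{ij}^0z_{ij}^{0\top}$ dominates, on an enlarged probability space, a standard Wishart matrix with $k(n-1)$ degrees of freedom.*

To prove the claim, fix $j$ and condition on $\beta$, $u_j$ and the earlier rounds. These determine $f_j$. Mix the vectors $z_{1j}^0,\dots,z_{nj}^0$ by an $n\times n$ orthogonal matrix whose first row is proportional to $(\chi_{ij})_{i\le n}$. This preserves the sum of their outer products and produces

$$
\chi f_j+g_1',\quad g_2',\quad\dots,\quad g_n'.
$$

Here $\chi^2\sim\chi^2_{n(N-j+1)}$, the $g_i'$ are standard Gaussian in $F_j^\perp$, and all are independent.

Put $m_j=(k-j+1)(n-1)$, and draw an independent $\varrho\sim\operatorname{Beta}\big(\frac{m_j}2,\frac{n(N-j+1)-m_j}2\big)$. Replace the first two vectors by the single vector

$$
\sqrt\varrho\,(\chi f_j+g_1')+\sqrt{1-\varrho}\,g_2'.
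$$

This can only decrease the sum of outer products. Call the new sum $A_j$. The new vector equals $\chi'f_j+g''$, where $\chi'\sim\chi_{m_j}$ and $g''$ is an independent standard Gaussian in $F_j^\perp$.

One step of Bartlett's decomposition writes a standard Wishart matrix on $F_{j-1}^\perp$ with $m_j$ degrees of freedom as a sum of two independent parts. The first is the outer product of such a vector $\chi'f_j+g''$. The second is a standard Wishart matrix on $F_j^\perp$ with $m_j-1=(n-2)+m_{j+1}$ degrees of freedom.

We now use backward induction, starting from $m_{k+1}=0$. Suppose that, given the first $j$ rounds, $\sum_{l>j}A_l$ is standard Wishart on $F_j^\perp$ with $m_{j+1}$ degrees of freedom. This law depends only on $F_j$, so the sum is conditionally independent of $A_j$. By the decomposition, $\sum_{l\ge j}A_l$ is conditionally standard Wishart on $F_{j-1}^\perp$ with $m_j$ degrees of freedom. The case $j=1$ proves the claim.

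By the claim, (10) and averaging, whp every unit vector $x$ satisfies

$$
\sum_{i,j}\omega_i\langle z_{ij}^0,x\rangle^2\ge c\big(k\Omega-k-(1+\epsilon/4)p\big)\ge c\epsilon p/8. \tag{11}
$$

It remains to compare $z_{ij}$ with $z_{ij}^0$. Identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}$. The range of $\tilde P_{ij}$ is $E_j\oplus\mathbb R(P_j\beta,\tau_i)$, while $F_j=E_j\oplus\mathbb R(P_j\beta,0)$. Since $s_j\ge s_k$,

$$
\|\tilde P_{ij}-P_{F_j}\|\le\vartheta_i:=\frac{\tau_i}{\sqrt{\tau_i^2+s_k^2}}.
$$

Taking differences in $j$ gives $\|\tilde e_{ij}\tilde e_{ij}^\top-f_jf_j^\top\|\le2\vartheta_i$. Moreover $\langle\tilde e_{ij},f_j\rangle>0$, because $f_j$ is orthogonal to the earlier $\tilde e_{il}$ and has positive inner product with the $j$th generating vector. So $|\tilde e_{ij}-f_j|\le3\vartheta_i$. Both projectors vanish on the orthogonal complement of $F_k\times\mathbb R$, and therefore

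$$
|z_{ij}-z_{ij}^0|^2\le C\vartheta_i^2\Big(\chi_{ij}^2+|P_{F_k}g_{ij}|^2+(\tilde g_{ij})_{p+1}^2\Big).
$$

Let $\bar\omega_i=\bar v/(\tau_i^2+\bar v)$ and $\bar\Omega=\sum_i\bar\omega_i\ge\Omega\ge p/k$. By (6), $\omega_i\vartheta_i^2\le C(v/\bar v)\bar\omega_i$ whp. Averaging the upper bound in (10) gives, whp,

$$
\sum_{i,j}\bar\omega_i|P_{F_k}g_{ij}|^2\le9k(k\bar\Omega+p)\le C\bar\Omega.
$$

Markov's inequality handles the other two terms. Since $N\le(k+1)r$ and $\ell=(v/\bar v)r\bar\Omega$, we obtain

$$
\sum_{i,j}\omega_i|z_{ij}-z_{ij}^0|^2=O_P\big((v/\bar v)N\bar\Omega\big)=O_P(\ell)=o_P(p).
$$

With (11), this gives $\|x\|_Z^2\ge cp$ for all unit $x$, whp. The proof of (8) is complete.

**Bound $|\beta_k-\beta|$.** Let $\gamma=p/(v\log^2p)$. By (7) and (8), both $\gamma$ and $|\hat\lambda_k-\lambda^*|$ are $o_P(\lambda_{\min}(\bar B))$. Hence

$$
(\Sigma^*)^{-1}\succeq(1-o_P(1))(\bar B+\gamma I).
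$$

On $F_k^\perp$, the quadratic form of $\bar B+\gamma I$ agrees with that of

$$
aI+\sum_i\sum_{j\le n_k}\tau_i^{-2}g_{ij}g_{ij}^\top,\qquad a=\frac p{R^2}+\bar\lambda+\gamma.
$$

For this matrix, (3) gives $\phi(v)\ge(1+\epsilon)p$. By (F5) and Lemma A.3, $\operatorname{tr}\Sigma^*\le(\frac1{1+\epsilon}+o_P(1))v$. Also $\|\Sigma^*\|=O_P(v\log p/p)$. With $\beta^*=\Sigma^*b$, Lemma A.1 and (F4) give

$$
|\beta^*-\beta|^2\le\Big(\frac1{1+\epsilon}+o_P(1)\Big)v.
$$

In particular, $|P\beta^*|\le s_k+|\beta^*-\beta|\le2\sqrt{\bar v}$ whp. The definitions of $\beta_k$ and $\beta^*$ give

$$
\beta_k-\beta^*=(\lambda^*-\hat\lambda_k)(B_k+\hat\lambda_kP)^{-1}P\beta^*.
$$

By (7) and (8), the norm of this vector is $O_P(\log^2p\,\sqrt{v/p})=o_P(\sqrt v)$. Therefore

$$
|\beta_k-\beta|^2\le\Big(\frac1{1+\epsilon}+o_P(1)\Big)v. \tag{12}
$$

**Close the induction.** The perturbation $\zeta_k$ is independent of $\beta_k$, $\beta$ and $F_k$. Since $\frac1{1+\epsilon}+\frac\epsilon4<1$, (12) gives

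$$
s_{k+1}^2\le|u_{k+1}-\beta|^2\le v\quad\text{whp}.
$$

By (F4), $\operatorname{dist}(u_{k+1},F_k)^2\ge\epsilon v/8$ whp. Computing the area spanned by $P\beta$ and $Pu_{k+1}$ in two ways, and using $s_k^2\ge c_kv$, we get, whp,

$$
s_{k+1}=\frac{s_k\operatorname{dist}(u_{k+1},F_k)}{|Pu_{k+1}|}\ge\frac{s_k\sqrt{\epsilon v/8}}{s_k+\sqrt v}\ge\frac{\sqrt{c_k\epsilon/8}}{1+\sqrt{c_k}}\,\sqrt v.
$$

This proves (6) for $k+1$. So (12) holds for every $k\le K$, and the case $k=K$ gives Theorem 4.3(i). ∎
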